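\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\SE}{\mathbb{SE}}
\newcommand{\SO}{\mathbb{SO}}
\newcommand{\SU}{\mathbb{SU}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fv}{\mathfrak v}
\newcommand{\so}{\mathfrak{so}}

\begin{document}

\title{Which Features Admit an Invariant EKF? Existence Conditions and Dimension Bounds for 3D SLAM with Polynomial Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The invariant extended Kalman filter (I-EKF) needs a Lie group on which the process model is group-affine and each measurement is a group action. In 3D simultaneous localization and mapping (SLAM), such groups have been found for point and object features. We ask for which features they exist at all. We consider odometry-driven SLAM with static, independent features. Each feature gives its own measurement, through a sensor that is polynomial in the robot pose and makes the feature observable. For maps of at least 25 rigid features of one type, we prove that a group with the dimension of the state can exist, even locally, only for points, orientations and poses. With the standard sensors it does exist for these three types. For $K$ lines or $K$ planes, every group has dimension at least $6K$. For $K_0$ points, $K_1$ lines and $K_2$ planes measured in Cartesian, Pl\"ucker and Hesse coordinates, we find the least dimension exactly. A group with the dimension of the state exists on some open set of maps if and only if $K_2+2\max(0,K_1+K_2-K_0)\le 6$. In particular, pairing each line with its own point off that line gives an explicit I-EKF. We also settle the existence question for the two problems that were solved by the affine EKF in the absence of a known group: closest-point planes, and four or more points on a horizontal plane.
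\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} standard extended Kalman filter (EKF) becomes overconfident in SLAM, because its linearization makes unobservable directions appear observable \cite{OC}. The invariant EKF (I-EKF) avoids this \cite{SLAM2D,SLAM3D}. It also has a stronger property: without noise, its whole error recursion is independent of the estimate. This property underlies its exact error propagation and its convergence guarantee \cite{IEKF,LOS}.

To use an I-EKF one must first find a suitable Lie group. Barrau and Bonnabel identify this as the main question of invariant filtering \cite{TFG}. In SLAM, groups are known for points \cite{Bonnabel,SLAM2D,SLAM3D} and for object poses \cite{Obj}, and recent work uses the same two feature types \cite{Xu}. Lines and planes, which are also widely used \cite{PLP}, are missing from this list.

Song, Zhao and Huang \cite{Aff} introduced the affine EKF (Aff-EKF) to maintain observability without a group. They applied it to plane features and to points on a horizontal plane. They knew of no I-EKF for either problem, and suspected that none exists for the second. This leaves open whether the missing groups have been overlooked or are impossible.

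We answer this question for polynomial sensors, with each feature treated as a separate output. The difficulty is that a group may couple many features, may be defined only on part of the state space, and may have any algebraic structure. Such couplings do occur, and they give our positive results. The contributions are as follows.
\begin{itemize}
\item We bound the dimension of the group from below for maps of any one rigid feature type. With at least 25 features, only points, orientations and poses can have a group of the dimension of the state. The same bounds hold for non-polynomial sensors and nonlinear output actions, provided that the sensors distinguish the features and the group covers the whole state space.
\item For any mixture of points, lines and planes in their standard coordinates, we determine the least dimension of a group valid on some open set of maps, and we construct such a group. A point can absorb all the surplus dimensions of a line, but no number of points can absorb those of a plane.
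\item For the problems of \cite{Aff}, we prove that closest-point planes have no I-EKF of any dimension. Four or more points on a horizontal plane have none either if each point is a separate output. They do have one if three non-collinear anchor points stay in view.
\end{itemize}

\section{Related Works}

\subsection{Consistent Estimators}
Observability-constrained filters change the points at which the Jacobians are evaluated \cite{OC}. The Aff-EKF \cite{Aff} and the transformed EKF \cite{TEKF} change the error coordinates so that the unobservable subspace becomes constant. These methods need no group, and do not aim at an error recursion independent of the estimate. The equivariant filter \cite{EqF} allows a group larger than the state space. We allow this too, and ask how much larger it must be if the properties of the I-EKF are to be kept.

\subsection{Existence of a Lie Group}
The two-frames group \cite{TFG} covers many systems whose state consists of a rotation and several vectors. It is a sufficient construction, and says nothing about systems outside that class. Jouan \cite{Jouan} and van Goor and Mahony \cite{Sync} characterize the controllable dynamics that come from a group action. The odometry model already has this property, so their results do not distinguish feature types. Liu and Shen \cite{Liu} relate linear observed systems to a given connection on the state space. To our knowledge, no lower bound on the dimension of the group in terms of the feature geometry has been proved before.

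Our tools are classical. Counting the simple factors of a transitive group by homotopy follows Onishchik \cite{Onishchik}, and Appendix \ref{app:rigid} uses the local slice construction for nilpotent derivations \cite{Freudenburg}.

\section{Preliminary Knowledge}

\subsection{Features and Sensors}
A \emph{rigid feature} is an element of a space $Y=\SE(3)/H$, where the symmetry group $H\ne\SE(3)$ is closed and has finitely many components. Its \emph{type} is the conjugacy class of the identity component $H^\circ$. The connected subgroups of $\SE(3)$ are known \cite{Selig}, and Tab.~\ref{tab} lists all the resulting types.

\begin{table}[t]
\centering
\caption{Rigid Feature Types}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Type & $H^\circ$ & $\dim Y$ & $\mu$ & $K_{\max}$\\ \hline
point & $\SO(3)$ & 3 & 3 & $\infty$\\
orientation & $\R^3$ & 3 & 3 & $\infty$\\
pose & trivial & 6 & 6 & $\infty$\\ \hline
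direction & $\SO(2)\ltimes\R^3$ & 2 & 3 & 6\\
point with a normal & $\SO(2)$ & 5 & $21/4$ & 24\\ \hline
plane & $\SE(2)$ & 3 & 6 & 2\\
line & $\SO(2)\times\R$ & 4 & 6 & 3\\
plane with a tangent & $\R^2$ & 4 & 6 & 3\\
line with a normal & $\R$ & 5 & 6 & 6\\
helix & screw & 5 & 6 & 6\\
helical layer & screw $\ltimes\,\R^2$ & 3 & 6 & 2\\ \hline
\end{tabular}\\[3pt]
$\mu$ is the rate in Theorem \ref{thm:bound}, and $K_{\max}=6/(\mu-\dim Y)$.
\end{table}

The SLAM state is $X=(T,y_1,\dots,y_K)\in\M=\SE(3)\times Z$, where $Z=Y_1\times\dots\times Y_K$. The noise-free models are
\begin{equation}\label{eq:sys}
\begin{aligned}
f_U(X)&=(TU,y_1,\dots,y_K),\qquad U\in\SE(3),\\
z_j&=h_j(x_j),\qquad x_j=T^{-1}y_j .
\end{aligned}
\end{equation}
The odometry $U$ sends the robocentric map $x=(x_1,\dots,x_K)$ to $U^{-1}x$.

\begin{definition}
A sensor $h:Y\to\R^p$ is \emph{polynomial} if $h(gy)$ is a polynomial in the entries of $g\in\SE(3)$ for each $y$. We always require in addition that it makes the feature observable: the differentials of the maps $y\mapsto h(gy)$, $g\in\SE(3)$, have no common kernel. A polynomial sensor is \emph{equivariant} if $h(gy)=\rho(g)h(y)$ for an affine action $\rho$ of $\SE(3)$ on $\R^p$.
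\end{definition}

The \emph{standard sensors} report a point by its position $p$, an oriented line by its Pl\"ucker coordinates $(n,q\times n)$, and an oriented plane by its Hesse coordinates $(n,d)$. Here $n$ is the unit direction or normal, $q$ is any point of the feature, and $d=n\cdot q$. Orientations and poses are reported as matrices. All these sensors are equivariant. The closest-point sensor $h(n,d)=dn$ of \cite{Aff,PLP} is polynomial but not equivariant.

\subsection{Invariant Models}
The next definition states what an I-EKF requires \cite{IEKF,LOS}. It allows a group that is larger than the state space or describes only part of it.

\begin{definition}\label{def:model}
An \emph{invariant model} consists of a connected Lie group $\G$, a nonempty open set $\mathcal U\subset\G$ and a submersion $\sigma:\mathcal U\to\M$ with two properties.

(a) For each $U$ there are $a_U\in\G$ and a Lie group automorphism $\alpha_U$ such that $F_U(\chi)=a_U\alpha_U(\chi)$ satisfies $F_U(\mathcal U)=\mathcal U$ and $\sigma\circ F_U=f_U\circ\sigma$.

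(b) For each output $z_j$ there are an affine action of $\G$ on its measurement space and a point $b_j$ such that
\begin{equation}\label{eq:out}
z_j(\sigma(\chi))=\chi^{-1}\cdot b_j,\qquad \chi\in\mathcal U .
\end{equation}

The \emph{dimension} of the model is $\dim\G$. It is \emph{minimal} if $\dim\G=\dim\M$, and \emph{global} if $\mathcal U=\G$ and $\sigma$ is onto. A \emph{generalized} model may use arbitrary smooth actions in (b).
\end{definition}

Given an invariant model, the error $E=\chi\hat\chi^{-1}$ propagates to $a_U\alpha_U(E)a_U^{-1}$, and the innovation $\hat\chi\cdot z_j-b_j$ equals $E^{-1}\cdot b_j-b_j$. Neither depends on the estimate $\hat\chi$. Since the actions are affine, additive measurement noise enters the innovation linearly. The EKF for $\log E$ is the right invariant EKF. Outputs that all have the form $\chi\cdot b_j$ reduce to (\ref{eq:out}) by inverting $\chi$.

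\subsection{Facts about Lie Groups}
We use the Levi decomposition, the representations of $\SU(2)$, and the following facts.

(F1) A finite-dimensional Lie algebra of complete vector fields integrates to an action of its simply connected group \cite{Palais}.

(F2) A Lie group with finitely many components deformation retracts onto a maximal compact subgroup, and every compact subgroup is conjugate into that one \cite{Hochschild}.

(F3) A compact simply connected Lie group is a product of simple factors. Each factor has $\pi_3=\mathbb Z$, and is either $\SU(2)$ or has dimension at least 8. Every Lie group has $\pi_2=0$. Hence the orbit map of a transitive action is surjective on $\pi_3$ \cite{Bott,Onishchik}.

(F4) The isometry group of a connected Riemannian $b$-manifold has dimension at most $b(b+1)/2$. An isometry that fixes a point and its tangent vectors is the identity \cite{Kobayashi}. This applies to compact groups, since they preserve a metric.

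(F5) The orbits of a connected group of unipotent matrices are closed \cite{Rosenlicht}.

\section{Sufficient and Necessary Conditions for the Existence of an I-EKF}

\subsection{Motivating Example}
Consider planes with the standard sensor, and suppose that the group can turn the normal of plane $j$ alone, by $\delta n_j=\omega\times n_j$. A translation $t$ of the robocentric map acts by $\delta d_j=t\cdot n_j$. Property (a) forces the group to contain the commutators of these motions, which are $\delta d_j=(t\times\omega)\cdot n_j$. They span three more dimensions. Such a group spends six dimensions on the three unknowns of a plane. The same happens for the four unknowns of a line.

The surplus is not always wasted. An oriented line and a point off it determine a frame and a length. So the seven-dimensional similarity group $\Sim(3)$ acts simply transitively on these pairs, and it acts affinely on both measurements. A lower bound must therefore account for every way of sharing dimensions among features.

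\subsection{Reduction to Vector Fields}
We work under one of two hypotheses:

(i) the sensors are polynomial, and an invariant model is given;

(ii) the sensors are smooth, the maps $y\mapsto h_j(gy)$ separate the points of $Y_j$, and a global generalized model is given.

\begin{lemma}\label{lem:reduce}
Under (i) or (ii) there is a Lie algebra $\fl$ of vector fields on $Z$, with $\dim\fl\le\dim\G$, such that:
\begin{enumerate}
\item each element is a tuple $(\xi_1,\dots,\xi_K)$, where $\xi_j$ is a complete vector field on $Y_j$;
\item the diagonal action of $\SE(3)$ preserves $\fl$;
\item $\fl$ spans the tangent space of $Z$ on a nonempty open set, and everywhere under (ii).
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:reduce}.
\end{proof}

These properties lift to the finite covers $\SE(3)/H^\circ$. So when studying $\fl$ we take each $H$ connected. Let $L$ be the simply connected group of $\fl$, which acts on every $Y_j$ by (F1). Let $C_j$ be the quotient of $Y_j$ by the translations. It is a point, a sphere $S^2$, or $\SO(3)$.

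\begin{lemma}\label{lem:rigid}
Under (i), the two screw types do not occur, and the action of $L$ descends to each $C_j$. It preserves a Riemannian metric on each $C_j$ and is transitive on $\prod_jC_j$. Under (i) or (ii), the orbit map induces a surjection $\pi_3(L)\to\pi_3(Z)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:rigid}.
\end{proof}

Thus, with polynomial sensors, even a model for an arbitrarily small set of maps is subject to a global topological constraint.

\subsection{Maps with One Feature Type}

\begin{theorem}\label{thm:bound}
Let all $K$ features of (\ref{eq:sys}) have the same type, with $\mu$ as in Tab.~\ref{tab}. Under (i) or (ii),
$$\dim\G\ge\mu K .$$
In particular, the model can be minimal only if $K\le K_{\max}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:bound}.
\end{proof}

\begin{theorem}\label{thm:class}
Let (\ref{eq:sys}) have $K\ge25$ features of one type, with equivariant sensors. A minimal invariant model exists if and only if the features are points, orientations or poses. In these cases it can be chosen global.
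\end{theorem}
\begin{proof}
Necessity follows from Theorem \ref{thm:bound}. The groups are given in Sec.~\ref{sec:single}.
\end{proof}

\subsection{Maps with Points, Lines and Planes}

\begin{theorem}\label{thm:mixed}
Let (\ref{eq:sys}) have $K_0$ points, $K_1$ lines and $K_2$ planes, with the standard sensors, and put
$$e=K_2+2\max(0,\,K_1+K_2-K_0).$$
The least dimension of an invariant model is
$$\dim\M+\max(0,\,e-6).$$
Hence a minimal invariant model exists if and only if $e\le6$. The lower bound remains valid for arbitrary polynomial sensors on the lines and planes.
\end{theorem}
\begin{proof}
See Appendix \ref{app:mixed} for the lower bound and Sec.~\ref{sec:mixed} for the construction.
\end{proof}

For example, seven planes rule out a minimal model however many points and lines are added. Any number of lines is possible if there are as many points and no planes.

\section{Construction of the Groups}

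We split the features into blocks. Each block receives a group that acts on its features and has an open orbit. With $x^0$ in that orbit, the robocentric features of the block are $x=\chi^{-1}x^0$. Write $U=(R_U,p_U)$.
\begin{itemize}
\item If the group is $\SE(3)$ or $\Sim(3)$, set $F_U(\chi)=\chi U$.
\item For an orientation or a direction with the group $\SO(3)$, set $F_U(\chi)=\chi R_U$.
\item For a point with the translation group $\R^3$ and $x^0=0$, set $F_U(\chi)=R_U^\top(\chi+p_U)$.
\end{itemize}
Each of these maps has the form in (a) and sends $x$ to $U^{-1}x$. Let $\G_0$ be the product of the block groups. If they act affinely on the measurements, then
\begin{equation}\label{eq:product}
\G=\SE(3)\times\G_0,\qquad \sigma(T,\chi)=(T,\,T\chi^{-1}x^0),
\end{equation}
with $T\mapsto TU$ on the first factor, is an invariant model.

\subsection{One Feature per Block}\label{sec:single}
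Take $\R^3$ for a point, $\SO(3)$ for an orientation or a direction, and $\SE(3)$ otherwise. For equivariant sensors, (\ref{eq:product}) is a global invariant model. It is minimal for points, orientations and poses, which completes Theorem \ref{thm:class}. Minimal groups for points and poses were already known \cite{SLAM2D,SLAM3D,Obj}.

Except for points with a normal, this model has dimension $\mu K+6$. So for all other types with equivariant sensors, the rate $\mu$ in Theorem \ref{thm:bound} is exact.

\subsection{Pairing Lines and Planes with Points}\label{sec:mixed}
A similarity $p\mapsto sRp+t$, $s>0$, acts on the standard coordinates by
$$(n,m)\mapsto(Rn,\ sRm+t\times Rn),\qquad (n,d)\mapsto(Rn,\ sd+t\cdot Rn).$$
Both maps are linear. On a point and an oriented line, $\Sim(3)$ is simply transitive where the point is off the line. On a point and an oriented plane, it is transitive where the point is on the positive side.

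\begin{algorithm}[t]
\textbf{Input:} $K_0$ points and $N=K_1+K_2$ lines and planes\\
\textbf{Output:} the group $\G_0$\\
1. Pair $\min(K_0,N)$ of the lines and planes with distinct points, and give each pair the group $\Sim(3)$.\\
2. Give each remaining line or plane the group $\SE(3)$.\\
3. Give each remaining point the group $\R^3$.\\
4. Return the product of these groups.
\caption{Group for Points, Lines and Planes}\label{alg}
\end{algorithm}

Alg.~\ref{alg} gives
$$\dim\G_0=3K_0+6N-2\min(K_0,N)=\dim Z+e .$$
If $e=0$, then (\ref{eq:product}) is already minimal. Explicitly, for $K_1\le K_0$ and no planes,
\begin{equation}\label{eq:pl}
\G=\SE(3)\times\Sim(3)^{K_1}\times\R^{3(K_0-K_1)},
\end{equation}
and $\sigma$ is a diffeomorphism onto the set of all states in which no line passes through its partner point.

If $e>0$, we store the robot pose in the surplus dimensions. Put $\G=\G_0\times\R^{\max(0,6-e)}$, where $F_U$ fixes the last factor and that factor acts trivially on the outputs. Then $\dim\G=\dim\M+\max(0,e-6)$, and $x:\G\to Z$ is a submersion.

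Since $e>0$, some block group is $\SE(3)$ or $\Sim(3)$. Fix one, and let $\Sigma\subset\G$ be the set where its component is the identity or a pure scaling, respectively. The map $(T,s)\mapsto F_T(s)$ is a diffeomorphism from $\SE(3)\times\Sigma$ to $\G$. For a smooth map $\tau$ from an open subset of $\Sigma$ to $\SE(3)$, define
$$\sigma(F_T(s))=\big(\tau(s)T,\ \tau(s)x(s)\big).$$
The robocentric map of this state is $T^{-1}x(s)=x(F_T(s))$, so (a) and (b) hold. Also, $\sigma$ is a submersion wherever $s\mapsto\tau(s)x(s)$ is one.

It remains to choose $\tau$. Fix $s_0\in\Sigma$ and let $J$ be the differential of $x|_\Sigma$ at $s_0$. Since $x$ is a submersion on $\G$, the rigid motions of $x(s_0)$ span the cokernel of $J$. Since $\dim\Sigma\ge\dim Z$, the kernel of $J$ is at least as large as its cokernel. Take $\tau(s_0)=I$. Let $d\tau$ vanish on a complement of $\ker J$, and let it send $\ker J$ onto rigid motions that span the cokernel. Then $s\mapsto\tau(s)x(s)$ is a submersion on a neighborhood $\Sigma_0$ of $s_0$. Taking $\mathcal U=\{F_T(s):T\in\SE(3),\ s\in\Sigma_0\}$ proves the upper bound in Theorem \ref{thm:mixed}.

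\section{Applications}
We now treat the two problems of \cite{Aff} for which no group was known.

\subsection{Closest-Point Plane Features}

\begin{proposition}\label{prop:cp}
SLAM with $K\ge1$ planes and the closest-point sensor has no invariant model of any dimension. This holds even if the stacked vector $z=(z_1,\dots,z_K)$ counts as a single output.
\end{proposition}
\begin{proof}
Suppose there is a model. Where no plane contains the robot, $z$ is a local coordinate for $x$. By (b), the left invariant fields of $\G$ project to a space $\fl$ of affine fields in $z$, and $\fl\ne0$ because $x$ is a submersion. By (a), small rigid motions preserve $\fl$. So $\fl$ is closed under brackets with the translation fields, whose $j$-th component is $\tau_t(z_j)$, where
$$\tau_t(w)=(t\cdot w)\,w/|w|^2 .$$
The resulting identities are rational, so they hold for all nonzero $z_j$.

Write the $j$-th component of a field in $\fl$ as $Bz_j+c$, where $c$ depends only on the other planes. Up to sign, the $j$-th component of its bracket with a translation has the part $D\tau_t(z_j)c$ of degree $-1$ in $z_j$, and the rest has degree 0. The bracket is affine, so $D\tau_t(w)c=0$ for all $t$ and $w\neq 0$. For $t\perp w$ we have
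\begin{equation}\label{eq:dtau}
\tau_t(w)=0,\qquad D\tau_t(w)v=(t\cdot v)\,w/|w|^2 .
\end{equation}
Taking $t=v=c$ gives $c=0$.

So every field in $\fl$ has components of the form $Bz_j$. The bracket $B\tau_t(w)-D\tau_t(w)Bw$ is then both linear and of degree 0, hence zero. By (\ref{eq:dtau}), $t\cdot Bw=0$ whenever $t\perp w$, so $B=\lambda I$. Since $D\tau_t(w)w=0$, the bracket equals $\lambda\tau_t$, and $\lambda=0$. Thus $\fl=0$, a contradiction.
\end{proof}

An observability-preserving Aff-EKF for this system is constructed in \cite{Aff}. So that framework does apply to a problem that has no I-EKF.

\subsection{Point Features on a Horizontal Plane}
Here $z_j=T^{-1}p_j$, and all points $p_j$ have the same height $c$, which is either known or part of the state. The features are no longer independent, but Definition \ref{def:model} applies unchanged.

\begin{proposition}\label{prop:cop}
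Let $K\ge4$, with known or unknown height. If each $z_j$ is a separate output, there is no invariant model of any dimension. If the outputs are the tuples $(z_1,z_2,z_3,z_j)$, there is a minimal invariant model. It covers all states in which $p_1,p_2,p_3$ form a triangle of a given orientation.
\end{proposition}
\begin{proof}
Suppose there is a model with separate outputs. Where $z_1,z_2,z_3$ are not collinear, write $z_4=\sum_{j\le3}\lambda_jz_j$ with $\sum\lambda_j=1$. The tuple $(z_1,z_2,z_3,\lambda_1,\lambda_2)$ ranges over an open set. A left invariant field $\xi$ moves each $z_j$ by an affine field $v_j(z_j)$. Differentiating the relation gives
\begin{equation}\label{eq:bary}
\sum_{j\le3}\lambda_j\,(v_4-v_j)(z_j)=\sum_{j\le3}(\xi\lambda_j)\,z_j .
\end{equation}
The right side is orthogonal to the normal $n$ of the triangle. Varying $\lambda$ shows that $n\cdot(v_4-v_j)(z_j)=0$ for each $j$. Tilting the triangle about $z_j$ shows that $(v_4-v_j)(z_j)=0$. Then (\ref{eq:bary}) gives $\xi\lambda=0$ for every $\xi$. So $\lambda$ is locally constant, which is impossible for a submersion $\sigma$.

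For the second claim we use barycentric coordinates, as in the control-point method of \cite{EPnP}. Let $\mathcal B$ be the group of $K\times K$ matrices
$$B=\begin{bmatrix}S&C\\0&I_{K-3}\end{bmatrix},\qquad \det S>0,$$
all of whose columns sum to 1. It is connected and has dimension $2K$. Let the height be known, and let $P_0\in\R^{4\times K}$ hold the homogeneous coordinates of a reference map whose first three points form a triangle. Then $B\mapsto P_0B$ is a diffeomorphism onto the maps whose first triangle has the same orientation.

Let $\G=\SE(3)\times\mathcal B$ act on $4\times K$ matrices by $(T,B)\cdot W=TWB^{-1}$. The measurements are the columns of
$$T^{-1}P_0B=(T,B)^{-1}\cdot P_0 .$$
Columns $1,2,3,j$ transform among themselves, so (b) holds. The odometry is right multiplication by $(U,I)$, so (a) holds. If $c$ is unknown, shift the world frame by $c$ in the definitions of $T$ and $B$, and add a factor $\R$ that stores $c$.
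\end{proof}

\section{Discussion}

\subsection{Role of the Hypotheses}
If the map contains a line or a plane, then $\pi_2(\M)\ne0$, so $\M$ itself is not a Lie group. This observation does not decide the existence of an I-EKF, as (\ref{eq:pl}) shows. It is the reason why Definition \ref{def:model} allows open subsets and larger groups.

Theorem \ref{thm:bound} needs either affine actions or a global model. Four planes that bound a tetrahedron are the image of a reference tetrahedron under a unique affine map. Giving each such quadruple the 12-dimensional group of orientation-preserving affine maps, with $F_U(\chi)=\chi U$, turns (\ref{eq:product}) into a minimal generalized model whenever 4 divides $K$. It is not global, and its action on $(n,d)$ is nonlinear.

\subsection{Limitations}
The rate $21/4$ for points with a normal is not claimed to be sharp, and hence neither is the number 25. For mixed maps we treat only points, lines and planes. When $0<e\le6$, our minimal model covers all robot poses but only an open set of maps. Features with unknown shape parameters are not covered.

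The results concern existence only, and we report no experiments. In particular, we make no claim about the accuracy of the filter given by (\ref{eq:pl}), whose coordinates degenerate as a line approaches its partner point.

\section{Conclusion}
For 3D SLAM with separate polynomial measurements, large maps of one rigid feature type can have a minimal I-EKF only if the features are points, orientations or poses. A map of lines or planes needs as many dimensions per feature as a map of poses. For mixtures of points, lines and planes with the standard sensors, the least dimension is given by an explicit formula, and pairing lines with points removes their surplus. Comparing the resulting filters with the Aff-EKF on data is a natural next step.

\appendices

\section{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}
\begin{proof}
Regard the robocentric map as a submersion $x:\mathcal U\to Z$. By (a),
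\begin{equation}\label{eq:aff}
x\circ F_U=U^{-1}x,\qquad F_U(\chi\lambda)=F_U(\chi)\,\alpha_U(\lambda).
\end{equation}
So $F_U$ maps left invariant fields to left invariant fields. Let $\xi$ be one of them.

\emph{Case (i).} Let $V_j$ be the span of the constants and the components of the maps $y\mapsto h_j(gy)$. The degrees of these polynomials are bounded, so $V_j$ is a finite-dimensional $\SE(3)$-module. Evaluation is an equivariant immersion $\varepsilon:Y_j\to V_j^*$, and therefore a covering of an orbit.

Translations act on $V_j^*$ by polynomials in $t$, hence unipotently. Their orbits are closed by (F5). Since $\SO(3)$ is compact, the orbit $\varepsilon(Y_j)$ is closed, and so it is an embedded submanifold.

By (\ref{eq:out}), $\xi z_j$ is an affine function of $z_j$. By (\ref{eq:aff}), the same holds with $z_j\circ F_U=h_j(U^{-1}x_j)$ in place of $z_j$. So $\xi$ preserves the pullback of $V_j$ to $\mathcal U$. Pullback is injective, because the functions are analytic and $x_j(\mathcal U)$ is open. Thus $\xi$ defines a linear vector field on $V_j^*$.

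This field is tangent to $\varepsilon(Y_j)$ on an open subset, hence everywhere by analyticity. A linear field tangent to a closed submanifold is complete on it. It lifts to a complete analytic field $\xi_j$ on $Y_j$, whose flow preserves $V_j$.

\emph{Case (ii).} By the separation hypothesis, $x_j(\chi)=x_j(\chi')$ holds exactly when $F_U(\chi)^{-1}\cdot b_j=F_U(\chi')^{-1}\cdot b_j$ for all $U$. By (\ref{eq:aff}), this relation is preserved by right multiplication. So right multiplication descends through the surjective submersion $x_j$ to a smooth action on $Y_j$. Let $\xi_j$ be the complete field that $\xi$ generates.

In both cases $\xi$ is $x$-related to $(\xi_1,\dots,\xi_K)$. Let $\fl$ be the space of these tuples. It is closed under brackets, and by (\ref{eq:aff}) it is preserved by $\SE(3)$. In case (i) these identities hold on $x(\mathcal U)$ and extend by analyticity. Finally, $\fl$ spans the tangent space on $x(\mathcal U)$, which is all of $Z$ in case (ii).
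\end{proof}

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}
\begin{proof}
Under (ii), $L$ is transitive on $Z$, and (F3) applies. Assume (i), fix a feature and drop its index.

A feature $y$ of screw type is fixed by all integer multiples of a translation along its axis. A polynomial that is constant on these multiples is constant. So the functions in $V$ do not change when $y$ is translated along its axis, contrary to observability. For all other types, the fibers of $Y\to C$ are Euclidean spaces.

\emph{Step 1: Bounded functions.} Let $\mathcal P$ be the algebra generated by $V$. Its elements are polynomial along translations, so the bounded ones are invariant under translations. Conversely, an invariant one is a continuous function on the compact space $C$, and is bounded. The group $L$ acts by diffeomorphisms of $Y$ that preserve $V$. It therefore preserves the invariant elements of $\mathcal P$ and their supremum norm.

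\emph{Step 2: There are enough of them.} Let $D_1,D_2,D_3$ be the derivations given by the coordinate translations. They commute, and each element of $\mathcal P$ is killed by a power of each $D_k$. Put $\mathcal P_0=\mathcal P$ and $\mathcal P_k=\mathcal P_{k-1}\cap\ker D_k$.

Whenever $\mathcal P_k\ne\mathcal P_{k-1}$, choose $r_k\in\mathcal P_{k-1}$ with $s_k=D_kr_k\ne0$ and $D_ks_k=0$. If $f\in\mathcal P_{k-1}$ and $D_k^{l+1}f=0$, then $D_k^l$ kills
$$s_k^lf-r_k^l\,(D_k^lf)/l!\,.$$
By induction on $l$, the product of $f$ with a power of $s_k$ is a polynomial in $r_k$ with coefficients in $\mathcal P_k$.

By analyticity there is a point where none of the $s_k$ vanishes. There, $d\mathcal P_3$ and the $dr_k$ span the cotangent space. Since $D_ir_k=0$ for $i<k$, the fields $D_k$ for which an $r_k$ was chosen are independent at that point. Their number is thus at most $\dim Y-\dim C$, and $d\mathcal P_3$ has rank $\dim C$.

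\emph{Step 3: The metric.} Let $W$ consist of the elements of $\mathcal P_3$ that have degree at most $l$ in $V$, with $l$ large enough that $dW$ has this rank. The space $W$ is finite-dimensional and $\SE(3)$-invariant, so evaluation $C\to W^*$ is an immersion everywhere. By Step 1, $L$ preserves $W$ and a norm on it, hence also an inner product. So the fields of $\fl$ project to $C$, where they are Killing fields of the pulled-back metric.

The group $L$ has an open orbit in $\prod_jC_j$. An open orbit of a group of isometries contains a ball of fixed radius around each of its points, so it is closed. Hence $L$ is transitive, and $\pi_3(L)\to\pi_3(\prod_jC_j)$ is onto by (F3). The projection $Z\to\prod_jC_j$ is an equivariant homotopy equivalence, which finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:bound}}\label{app:bound}
For the first three types of Tab.~\ref{tab}, the claim is $\dim\G\ge\dim Z$, which is clear. For the others, $\dim Y\le5$. By (F2), $Y$ is homotopy equivalent to $S^2$ if $H$ contains a circle, and to $\SO(3)$ otherwise. In both cases $\pi_3(Z)=\mathbb Z^K$.

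For the last six types, the translations that fix a feature form a line, a plane, a lattice in a line, or a stack of parallel planes. This determines an \emph{axis} in $\R P^2$.

\begin{lemma}\label{lem:ideal}
Let $\fl$ be as in Lemma \ref{lem:reduce}, for any map. An ideal $\fs\cong\so(3)$ of $\fl$ commutes with the translations. It therefore preserves the axis of every feature that has one.
\end{lemma}
\begin{proof}
For a derivation $D$ of $\fl$ we have $D\fs=D[\fs,\fs]\subset[D\fs,\fs]\subset\fs$. So $\mathfrak{se}(3)$ acts on $\fs$ through a homomorphism to $\mathrm{Der}(\fs)\cong\so(3)$. Its kernel is a nonzero ideal of $\mathfrak{se}(3)$, and every such ideal contains the translations. A flow that commutes with all translations preserves the set of translations that fix a feature.
\end{proof}

Let $\widetilde{\SE}(3)=\SU(2)\ltimes\R^3$. The simply connected group $B=L\rtimes\widetilde{\SE}(3)$ acts transitively on each $Y_j$. Choose a maximal compact subgroup $\mathcal K$ of $B$ that contains the rotation group $\SU(2)$, and put $S=\mathcal K\cap L$. Then $\mathcal K=S\rtimes\SU(2)$, and (F2) shows that $S\to L$ is a homotopy equivalence. So $S$ is compact and simply connected, and its simple factors are factors of $\mathcal K$.

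\begin{lemma}\label{lem:center}
For each $j$, at most one $\SU(2)$ factor of $\mathcal K$ has a center that acts nontrivially on $Y_j$.
\end{lemma}
\begin{proof}
The stabilizer $B_y$ of $y\in Y_j$ has finitely many components, because $\pi_1(Y_j)$ is finite. By (F2), we may choose $y$ so that $\mathcal K\cap B_y$ is maximal compact in $B_y$. The inclusion of the orbit $O=\mathcal Ky$ in $Y_j$ is then a homotopy equivalence. So the closed manifold $O$ has dimension 2 or 3.

Let $\dim O=2$. By (F4), at most one factor acts nontrivially on $O$. Any other $\SU(2)$ factor fixes $y$ and $T_yO$, and acts on a normal space of dimension at most 3. Its center acts trivially in every real representation of that size. By (F4), its center acts trivially on $Y_j$.

Let $\dim O=3$. The normal space has dimension at most 2, so a factor that is trivial on $O$ is trivial on $Y_j$. Suppose two $\SU(2)$ factors, with algebras $\fs_1$ and $\fs_2$, act nontrivially. By (F4), all other factors act trivially.

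A three-dimensional subalgebra of $\fs_1\oplus\fs_2$ is $\fs_1$, $\fs_2$, or the graph of an isomorphism between them, and all such graphs are conjugate. The stabilizer algebra of $y$ has dimension 3 and is not an ideal, so it is a graph. Thus every graph fixes a point of $O$.

In this case $H$ contains no circle, so no nonzero infinitesimal rotation fixes a feature. The rotation algebra therefore projects onto a three-dimensional subalgebra of $\fs_1\oplus\fs_2$ that is not a graph. So one of the two factors acts on $Y_j$ as the rotation group $\SO(3)\subset\SE(3)$, and its center acts trivially.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
By Lemma \ref{lem:rigid} and (F3), at least $K$ simple factors of $S$ have nonzero image in $\pi_3(Z)$. Select $K$ of them. This already gives $\dim\fl\ge3K$, which settles directions.

\emph{Step 1: Counting.} Let $\mathfrak q$ be an $S$-invariant complement of the Lie algebra of $S$ in $\fl$. Call an $\SU(2)$ factor \emph{idle} if it acts trivially on $\mathfrak q$. Its algebra is then an ideal of $\fl$. Let $w$ be the number of selected factors that are idle.

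Decompose $\mathfrak q$ into real irreducible modules of the product of the $\SU(2)$ factors of $S$. We claim that a module on which exactly $l$ factors act nontrivially has dimension at least $3l$. Its complexification contains a tensor product of $l$ nontrivial irreducible modules.
\begin{itemize}
\item For $l=1$ the real dimension is at least 3, and for $l\ge4$ it is at least $2^l\ge3l$.
\item For $l=3$, the only product of dimension below 9 is $(\mathbb C^2)^{\otimes3}$. It is quaternionic, so the real module has dimension 16.
\item For $l=2$, the only product of dimension below 6 is $\mathbb C^2\otimes\mathbb C^2$, on which both centers act as $-1$. A nonzero field in this module has a nonzero component on some $Y_j$. Both centers would then act nontrivially on $Y_j$, contrary to Lemma \ref{lem:center}.
\end{itemize}
So $\dim\mathfrak q$ is at least three times the number of $\SU(2)$ factors that are not idle. Every other simple factor has dimension at least 8. Hence
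\begin{equation}\label{eq:count}
\dim\fl\ge6K-3w .
\end{equation}

\emph{Step 2: Features with an axis.} By Lemma \ref{lem:ideal}, an orbit of an idle factor lies in a set where all axes are constant. Each component of this set is a product of homogeneous spaces of the group $\SO(2)\ltimes\R^3$, which has $\pi_3=0$. By (F3), the component has $\pi_3=0$. So no idle factor is selected, and (\ref{eq:count}) gives $\dim\fl\ge6K$.

\emph{Step 3: Points with a normal.} Here $Y=\R^3\times S^2$. Let $\fs$ be the algebra of an idle factor. By Lemma \ref{lem:ideal}, its action on $Y_j$ descends to $S^2$. The stabilizer of a point of $S^2$ acts on the fiber $\R^3$ and commutes with the translations. So it acts by translations, and being compact it acts trivially.

Hence $\fs$ is either trivial on $Y_j$, or transitive on $S^2$. In the second case the stabilizer of each $y\in Y_j$ is a line $\ell_j(y)\subset\fs$, and $\ell_j$ is a submersion onto the space of these lines.

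Now $\fl$ is the direct sum of $\fs$ and its centralizer. The centralizer preserves $\ell_j$, and $\fs$ rotates it. If $\fs$ moved two features $j$ and $k$, the angle between $\ell_j$ and $\ell_k$ would be $L$-invariant. This is impossible, since $L$ has an open orbit. So $\fs$ moves exactly one feature, and at every point of $Z$ some nonzero element of $\fs$ vanishes.

At a point where $\fl$ spans the tangent space, this gives $\dim\fl\ge5K+w$. Adding three times this inequality to (\ref{eq:count}) yields $4\dim\fl\ge21K$.

In all cases $\dim\G\ge\dim\fl\ge\mu K$. A minimal model has dimension $6+K\dim Y$, which gives $K\le K_{\max}$.
\end{proof}

\section{Proof of the Lower Bound in Theorem \ref{thm:mixed}}\label{app:mixed}
\begin{proof}
Let $\fl$ be as in Lemma \ref{lem:reduce}. It acts on each point feature by affine fields. Fix $x\in Z$ where $\fl$ spans the tangent space, and let $\fl_x$ be the subalgebra that vanishes at $x$. Since $\dim\G\ge\dim\M$ and $\dim\G\ge\dim Z+\dim\fl_x$, it suffices to prove $\dim\fl_x\ge e$.

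\emph{Step 1: Disjoint blocks.} Let $i$ range over the $N=K_1+K_2$ lines and planes. By Lemma \ref{lem:rigid}, $\fl$ acts on $C_i=S^2$ as a transitive algebra of Killing fields, which must be $\so(3)$. Let $\fk_i$ be the kernel of this action.

Fix a Levi subalgebra of $\fl$. Exactly one of its simple ideals, $\fs_i\cong\so(3)$, acts nontrivially on $C_i$. The other simple ideals and the radical span $\fk_i$. The ideals $\fs_i$ are distinct, because $\so(3)$ cannot be transitive on $S^2\times S^2$. Each $\fs_i$ generates a compact group.

This group acts trivially on every other line or plane. Indeed, its orbits there lie in fibers $\R$ or $\R^2$, and are compact, so they have dimension at most 1. But $\SU(2)$ has no one-dimensional orbit.

Let $J_i$ be the set of point features that $\fs_i$ moves. A compact group of affine maps of $\R^3$ has dimension at most 3, so the sets $J_i$ are disjoint. Put
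$$\fv_i=[\fs_i,\fk_i],\qquad \mathfrak b_i=\fs_i\oplus\fv_i .$$
The fields in $\mathfrak b_i$ move only feature $i$ and the points in $J_i$. Therefore
\begin{equation}\label{eq:sum}
\dim\fl_x\ge\sum_i\dim(\mathfrak b_i\cap\fl_x).
\end{equation}

\emph{Step 2: Blocks without points.} Since $\fs_i$ turns the axis of feature $i$, Lemma \ref{lem:ideal} shows that it is not an ideal of $\fl$. So $\fv_i$ is a nonzero sum of nontrivial $\fs_i$-modules, and $\dim\mathfrak b_i\ge6$. If $J_i$ is empty, the $i$-th term of (\ref{eq:sum}) is thus at least 2 for a line and at least 3 for a plane.

\emph{Step 3: A plane with points.} Let $i$ be a plane with $J_i\ne\emptyset$, and drop the index $i$. Identify $\fs$ with $\R^3$. Choose a unit-vector coordinate $n$ on the sphere, and affine coordinates $p_k$ for $k\in J$, such that $\omega\in\fs$ acts by
$$\delta n=\omega\times n,\qquad \delta p_k=\omega\times p_k .$$

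The elements of $\fk$ act on $p_k$ with scalar linear part. For the other simple ideals this holds because they commute with $\fs$. The linear parts of the radical form a solvable subalgebra of $\mathfrak{gl}(3)$ that is invariant under $\so(3)$. The irreducible summands of $\mathfrak{gl}(3)$ are the scalar, the skew and the traceless symmetric matrices, and neither of the last two lies in a solvable subalgebra.

Write $\fk=\fk_0\oplus\fv$, where $\fk_0$ is the centralizer of $\fs$ in $\fk$. Then $\fk_0$ acts by scalings $\delta p_k=\lambda_kp_k$, and $\fv$ acts by translations. These translations form an $\fs$-submodule $\R^3\otimes A$ of $\R^3\otimes\R^J$, for a subspace $A\subset\R^J$. Since $[\fk_0,\fv]\subset\fv$, the matrices $\mathrm{diag}(\lambda_k)$ preserve $A$, and hence $A^\perp$.

Suppose $A\ne\R^J$. These commuting symmetric matrices then have a common eigenvector $\beta\in A^\perp$. The vector $v=\sum_k\beta_kp_k$ is rotated by $\fs$, scaled by $\fk_0$ and fixed by $\fv$. So the angle between $v$ and $n$ is invariant under $\fl$, which is impossible on an open orbit. Hence $A=\R^J$.

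Let $\bar n$ and $\bar p_k$ be the coordinates of $x$. Let $\xi\in\fs$ be the element $\omega=\bar n$. Choose $\eta\in\fv$ that translates each $p_k$ by the constant vector $\bar p_k$. With the convention $[\xi,\eta]=D\eta\,\xi-D\xi\,\eta$, put
$$\zeta=\xi+[\xi,\eta]\in\mathfrak b .$$
This is nonzero, because its component in $\fs$ is $\xi$. On point $k$ it equals $\bar n\times(p_k-\bar p_k)$, which vanishes at $x$.

On the plane, $\xi$ generates a circle that preserves the fiber $\R$ over $\bar n$. So $\xi$ vanishes on that whole fiber. The field $\eta\in\fk$ is tangent to the fiber, so $[\xi,\eta]$ vanishes there too. Hence $\zeta\in\fl_x$, and the plane contributes at least 1 to (\ref{eq:sum}).

\emph{Step 4: Summation.} Every plane contributes at least 1, and every line or plane with $J_i=\emptyset$ contributes at least 2 more. The sets $J_i$ are disjoint, so at least $N-K_0$ of them are empty. Thus $\dim\fl_x\ge K_2+2\max(0,N-K_0)=e$.
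\end{proof}

\end{document}
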